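# Nonpolynomial Losses Leave Nothing to Compress

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner whose memory must grow might still hope to keep only part of its data. We show that exact cumulative learning with a nonpolynomial convex residual loss permits no such saving. After $N$ observations in dimension $d$, a continuous state needs all $N(d+1)$ coordinates. For a polynomial loss of degree $D\ne2$, the minimum is $\min\{N(d+1),\binom{d+D}{D}-1\}$. This turns the finite-versus-unbounded classification of Jenkinson Alvarez (2026) into an exact count at every length and removes its smoothness assumptions. The count persists for recurrent learners with bounded data. For differentiable objectives, fixing the current predictor away from the regularizer's minimum saves exactly $d$ coordinates. Quadratic loss with $N<d$ admits a local saving of $\binom N2$ coordinates, but a topological obstruction prevents any globally continuous saving when $d$ is large relative to $N$. For each $N$, the minimum state is thereby determined for every convex loss and every $d$, except for quadratic loss in finitely many dimensions.

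## 1. How much of its data can an exact learner discard?

Let $R:\mathbb R^d\to\mathbb R$ be strongly convex, and let $\rho:\mathbb R\to\mathbb R$ be convex and nonconstant. Neither is assumed differentiable. A history $h=((x_i,y_i))_{i=1}^N\in\mathbb R^{N(d+1)}$ defines

$$
L_h(w)=\sum_{i=1}^N\rho(x_i^\top w-y_i),\qquad F_h=R+L_h,\qquad w_h=\arg\min_wF_h(w).
$$

A summary $s(h)\in\mathbb R^m$ is *exact* if, for every new observation $z$, the updated predictor $w_{hz}$ is a function of $(s(h),z)$. That function is unrestricted and may depend on $N$. Write $m_N$ for the least dimension of a continuous exact summary on all histories of length $N$. Set

$$
r=\begin{cases}\binom{d+D}{D}-1,&\rho\text{ is a polynomial of degree }D,\\ \infty,&\text{otherwise,}\end{cases}
\qquad \mu_N=\min\{N(d+1),r\}.
$$

For $C^\infty$ losses and regularizers with unrestricted data, Jenkinson Alvarez (2026) proved that an exact continuous recurrent state serving all lengths has minimum dimension $r$. His general argument moves each observation in one direction and gives $m_N\ge\min\{N,r\}$. It leaves room for compression by a factor of $d+1$. It also excludes the absolute, quantile and Huber losses, and leaves the classification on bounded domains open.

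We remove the factor $d+1$, drop smoothness, and extend the result to bounded data. The main text states the results and explains their mechanisms. The appendices contain the complete proofs.

## 2. The exact state at every history length

Let $m_N^{\rm loc}$ be the least dimension of a continuous exact summary on *some* nonempty open set of histories. Then $m_N^{\rm loc}\le m_N$. A lower bound on $m_N^{\rm loc}$ also covers encoders that branch, provided they are continuous on some open set.

**Theorem 1 (Exact state at finite length).** *Let $N,d\ge1$. Unless $\rho$ is quadratic and $1<N<d$,*

$$
m_N=m_N^{\rm loc}=\min\{N(d+1),r\}.
$$

*In particular, $m_N=N(d+1)$ for every nonpolynomial convex loss. If $\rho$ is quadratic and $1<N<d$, then*

$$
m_N^{\rm loc}=N(d+1)-\binom N2,\qquad m_N\le\mu_N.
$$

A recurrence with a known clock attains the upper bound. It stores raw observations while $N(d+1)\le r$, and afterwards stores the nonconstant coefficients of $L_h$. Letting $N$ grow recovers the earlier classification, now for all convex losses.

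**Exactness reduces to a rank calculation.** Call $L_h$, modulo additive constants, the *profile* of $h$. The steering argument of Jenkinson Alvarez extends to show that a summary is exact precisely when it determines the profile. Let $f$ be the right derivative of $\rho$. The first-order variations of $L_h$ form the space

$$
T_h=\Big\{\sum_i\ell_i(w)f(x_i^\top w-y_i):\ \ell_i\text{ affine}\Big\}. \tag{1}
$$

Pairing with test functions makes these variations smooth even when $\rho$ has kinks. The dimension of $T_h$ modulo constants then bounds the state from below (Appendix A).

**An infinite span does not exclude partial compression.** The Poisson regression loss $e^{x^\top w}-yx^\top w$, which is not a residual loss, spans an infinite-dimensional space. Yet its labels enter only through $\sum_i y_ix_i$, so $Nd+d$ coordinates suffice. We must show that a nonpolynomial residual loss has no redundancy of this kind.

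**One persistent redundant direction forces a polynomial.** Suppose every observation in an open set has a nonzero direction whose variation lies in a fixed finite-dimensional space. Changing the label yields a differential equation for $f$ with at most one finite singular point. Changing the feature scale removes that singularity and forces polynomial growth in the complex plane. Thus $f$ is a polynomial (Appendix B). For any other loss, each new observation can be chosen to add $d+1$ independent directions.

**Polynomial losses saturate as early as possible.** For degree at least four, large observations reduce (1) to the setting of the Alexander–Hirschowitz theorem. Its three quartic exceptions each lose one dimension. We can arrange for the lost direction to be the constant function, which the profile ignores (Appendix C). For example, quartic loss with $d=10$ needs all $r=1000$ coordinates from $N=91$ onward.

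## 3. Bounded data: the count does not drop

Restrict both past and future observations to a nonempty open set $\mathcal Z\subset\mathbb R^{d+1}$, which may be arbitrarily small.

**Theorem 2 (Restricted observations).** *Consider either of the following settings.*

*(a) The set $\mathcal Z$ contains a point $(0,y_0)$ such that $\rho$ is nonconstant on every neighborhood of $-y_0$. The summary determines the predictor after every finite continuation from $\mathcal Z$.*

*(b) The loss is real analytic and $R$ is differentiable. The summary determines the predictor after every single observation from $\mathcal Z$.*

*If the summary is continuous on a nonempty open subset of $\mathcal Z^N$, it has at least $m_N^{\rm loc}$ coordinates. Hence the minimum remains $\mu_N$, unless $\rho$ is quadratic and $1<N<d$.*

Every exact recurrent learner meets the continuation requirement in (a). Thus Huber regression and least absolute deviations need $N(d+1)$ coordinates even when $\|x\|<1$ and $|y|<1$.

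**Some hypothesis on the domain or loss is necessary.** Take $d=1$, $R(w)=w^2/2$, $\mathcal Z=(1,2)^2$, and Huber loss with threshold $10$. The ridge solution $\sum_i x_iy_i/(1+\sum_i x_i^2)$ lies in $[0,2]$. All its residuals fall in the quadratic region, so it is also the Huber solution. Two coordinates suffice at every length.

## 4. How much does a fixed predictor save?

Let $m_N(w_0)$ be the least dimension of a continuous exact summary on the length-$N$ histories with $w_h=w_0$.

**Theorem 3 (Equal predictions at finite length).** *If $w_0$ does not minimize $R$, then $m_N(w_0)\ge m_N^{\rm loc}-d$. If also $R$ and $\rho$ are differentiable, then $m_N(w_0)\le\mu_N-d$. Under these assumptions, unless $\rho$ is quadratic and $1<N<d$,*

$$
m_N(w_0)=\min\{N(d+1),r\}-d.
$$

*If $w_0$ minimizes $R$ and $N\ge2$, then $m_N(w_0)\ge m_{N-1}^{\rm loc}-d$.*

**A change of variables fixes the predictor without using an observation.** The earlier count $r-d$ was obtained by appending a balancing example. To keep the length unchanged, we instead transform the whole history by an affine map that depends only on $w_h$. Undoing the map costs $d$ coordinates. Appendix D gives this reduction and an explicit matching encoder.

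The minimum of $R$ does require separate treatment. If $N=1$, $R$ is differentiable and $\rho'>0$, keeping that predictor forces $x_1=0$, and no state is needed.

## 5. Ridge regression: a local saving that fails globally

For quadratic loss, shift the labels so that $\rho$ is minimized at zero, and arrange the history as a matrix $Z=(X,y)\in\mathbb R^{N\times(d+1)}$. Replacing $Z$ by $OZ$, with $O\in O(N)$, preserves the profile. This symmetry explains the local saving of $\binom N2$ coordinates.

**Theorem 4 (No continuous saving in high dimension).** *There is an absolute constant $C_0$ such that, for quadratic loss, $N\ge2$ and $d\ge C_0N^5\log N$,*

$$
m_N=N(d+1).
$$

**The encoder need not be rotation invariant.** An exact summary may keep any part of the rotation, so a nonembedding theorem for the quotient would not suffice. We study $p$-tuples of equivalent histories for a suitable odd prime $p$. Saving one coordinate produces an equivariant cohomology class on the manifold of their relative rotations. A Steenrod operation forces this class to vanish on every fixed component except one isolated point. Its degree is too small for that to be possible (Appendix E).

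**Table 1.** State dimension at length $N$. The earlier bounds follow from the constructions of Jenkinson Alvarez (2026).

| Loss | Earlier lower bound | $m_N^{\rm loc}$ | $m_N$ |
|---|---|---|---|
| Nonpolynomial, $C^\infty$ | $N$ | $N(d+1)$ | $N(d+1)$ |
| Convex, not $C^\infty$ | not covered | $N(d+1)$ | $N(d+1)$ |
| Polynomial, $D\ge4$ | $\min\{N,r\}$ | $\mu_N$ | $\mu_N$ |
| Quadratic, $N\ge d$ | $r$ | $r$ | $r$ |
| Quadratic, range of Theorem 4 | $N$ | $N(d+1)-\binom N2$ | $N(d+1)$ |

## 6. Relationship to earlier theory

**The model and identification method come from Jenkinson Alvarez (2026).** That paper supplies the steering observation, the use of invariance of domain, and the coefficient summaries of sizes $r$ and $r-d$. It also settles ridge regression for $N\ge d$.

**Scalar sufficiency has a similar dichotomy.** Dynkin (1951) showed, under differentiability assumptions, that reduction beyond the order statistics requires an exponential family. Denny (1969) showed that this can fail for Lipschitz densities. Mattner (2000) obtained a dichotomy between polynomial log-densities and order statistics in location–scale models without smoothness. Observations in these results have one coordinate. Our lower bound must also exclude saving some of the $d+1$ coordinates of each observation.

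**Related ranks occur in shallow networks.** The function $L_h$ is a network with one hidden layer and unit output weights. Madden and Thrampoulidis (2023) study generic Jacobian ranks for activations analytic at a point, and our independence statement is close to theirs for analytic nonpolynomial losses. Lemma 7 needs only local boundedness of $f$. Kileel, Trager and Bruna (2019) apply the Alexander–Hirschowitz theorem to monomial activations. Appendix C adapts that connection to general polynomials modulo constants.

**Continuity is a known obstacle to removing symmetries.** Joshi et al. (2023) bound the size of separating invariants by the dimension of the quotient. Dym, Lawrence and Siegel (2024) rule out continuous choices of orbit representatives. Theorem 4 allows noninvariant encoders and reaches the full ambient dimension. Its proof uses the classical configuration-space method (Matoušek, 2003) and equivariant localization (tom Dieck, 1987).

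**Scope.** We count real coordinates for exact computation and make no claim about bits, approximation or discrete labels. We do not determine $m_N$ for quadratic loss when $1<N<d<C_0N^5\log N$. In that range, Theorem 1 gives the exact local count and $\tfrac34\mu_N<m_N\le\mu_N$.

**Conclusion.** Outside that quadratic range, no continuous exact summary is smaller than the better of raw storage and polynomial coefficients. For a nonpolynomial convex loss, raw storage is optimal from the first observation.

## References

- J. Alexander and A. Hirschowitz (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4.
- M. C. Brambilla and G. Ottaviani (2008). On the Alexander–Hirschowitz theorem. *J. Pure Appl. Algebra* 212. arXiv:math/0701409.
- J. L. Denny (1969). Note on a theorem of Dynkin on the dimension of sufficient statistics. *Ann. Math. Statist.* 40.
- T. tom Dieck (1987). *Transformation Groups*. De Gruyter.
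- N. Dym, H. Lawrence and J. W. Siegel (2024). Equivariant frames and the impossibility of continuous canonicalization. *ICML*. arXiv:2402.16077.
- E. B. Dynkin (1951). Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6.
- A. Hatcher (2002). *Algebraic Topology*. Cambridge University Press.
- L. Hörmander (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- R. Jenkinson Alvarez (2026). Prediction is not a sufficient memory state. arXiv:2610.13881.
- C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen and P. Liò (2023). On the expressive power of geometric graph neural networks. arXiv:2301.09308.
- J. Kileel, M. Trager and J. Bruna (2019). On the expressive power of deep polynomial neural networks. *NeurIPS*.
- L. Madden and C. Thrampoulidis (2023). Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001.
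- J. Matoušek (2003). *Using the Borsuk–Ulam Theorem*. Springer.
- L. Mattner (2000). Minimal sufficient statistics in location-scale parameter models. *Bernoulli* 6.

## Appendix A. Identification and rank without smoothness

### A.1 Responses determine the profile

**Lemma 5.** *Two histories have the same predictor after every single observation if and only if their profiles agree. The same holds for the continuations in either setting of Theorem 2.*

*Proof.* Equal profiles give equal minimizers after any common continuation.

For the converse, choose $t$ at which $\rho$ is differentiable with $c=\rho'(t)\ne0$. By absolute continuity, every interval on which $\rho$ is nonconstant contains such a point. At a point $w$ where $F_h$ and $F_{h'}$ are both differentiable, define

$$
z_K(w)=(x,\ x^\top w-t),\qquad x=-\frac{\nabla F_h(w)}{Kc}. \tag{2}
$$

Appending $K$ copies of $z_K(w)$ to $h$ makes $w$ the minimizer. If the same continuation makes $w$ the minimizer for $h'$, then $\nabla F_{h'}(w)=\nabla F_h(w)$.

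For unrestricted data, take $K=1$. In setting (a), choose $t$ with $(0,-t)\in\mathcal Z$. Then $z_K(w)\in\mathcal Z$ for large $K$. In both cases the gradients agree almost everywhere, so the locally Lipschitz function $L_h-L_{h'}$ is constant.

In setting (b), the zeros of $\rho'$ are isolated. Choose $z=(x,y)\in\mathcal Z$ with $\rho'(x^\top w_h-y)\ne0$. Put $w_*=w_{hz}$ and $t=x^\top w_*-y$. If $\rho'(t)=0$, stationarity would give $w_*=w_h$, a contradiction. We may therefore use this $t$ in (2), and stationarity gives $z_1(w_*)=z$.

A differentiable convex function has a continuous gradient, so $z_1(w)\in\mathcal Z$ near $w_*$. Thus $L_h-L_{h'}$ is constant near $w_*$, and everywhere by analyticity. ∎

Theorem 2 follows from this lemma and Theorem 1, since its summaries determine the profile and are therefore exact for unrestricted continuations.

### A.2 Weak derivatives bound the state

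Regard $T_h$ as a subspace of $L^1_{\rm loc}(\mathbb R^d)$, and let $k(h)$ be the dimension of its image modulo constants.

**Lemma 6.** *If every $x_i\ne0$, a continuous exact summary on a neighborhood of $h$ has at least $k(h)$ coordinates.*

*Proof.* Put $k=k(h)$. Test functions of integral zero separate locally integrable functions modulo constants. Choose $k$ of them, $\varphi_1,\dots,\varphi_k\in C_c^\infty$, whose pairings are independent on $T_h$. The map

$$
\Psi(h')=\Big(\int L_{h'}\varphi_j\Big)_{j=1}^k
$$

depends only on the profile.

It is smooth near $h$. Indeed, in each summand substitute $t=x^\top w-y$ for a coordinate of $w$ with nonzero coefficient. All dependence on $(x,y)$ then lies in the test function and a smooth Jacobian factor.

Since $\rho$ is locally Lipschitz and differentiable at $x_i^\top w-y_i$ for almost every $w$, dominated convergence gives

$$
D\Psi_j(h)[\dot h]=\int\sum_i(\dot x_i^\top w-\dot y_i)f(x_i^\top w-y_i)\varphi_j(w)\,dw.
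$$

Hence $D\Psi(h)$ has rank $k$, and $\Psi$ is injective on a small $k$-dimensional disc through $h$. By Lemma 5, the summary is injective on that disc. Invariance of domain excludes a continuous injection of the disc into fewer than $k$ dimensions. ∎

## Appendix B. Nonpolynomial losses

### B.1 Rigidity on the line

**Lemma 7.** *Let $f:\mathbb R\to\mathbb R$ be measurable and locally bounded. Let $V\subset L^1_{\rm loc}(\mathbb R)$ be finite dimensional, and let $U\subset(0,\infty)\times\mathbb R$ be nonempty and open. Suppose that for each $(a,b)\in U$ there is a nonzero real affine function $\ell$ with*

$$
\ell(s)f(as+b)\in V. \tag{3}
$$

*Then $f$ agrees almost everywhere with a polynomial.*

*Proof.* **Step 1: a differential equation.** Fix $a$ and an open interval of $b$ with $(a,b)\in U$. For each test function $\varphi$ annihilating $V$, the vector

$$
v_\varphi(b)=\Big(\int f(as+b)\varphi(s)\,ds,\ \int sf(as+b)\varphi(s)\,ds\Big)
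$$

is smooth in $b$. Because $V$ is finite dimensional, $\ell(s)=\alpha+\beta s$ satisfies (3) exactly when $(\alpha,\beta)$ is orthogonal to every $v_\varphi(b)$.

If all these vectors vanish on the interval, take $\ell_b=1$. Otherwise one of them is nonzero on a subinterval, and its rotation by a right angle must be a solution there. In either case we obtain nonzero solutions $\ell_b$ depending smoothly on $b$.

The distributions $\partial_b^j[\ell_b(s)f(as+b)]$ are annihilated by the same test functions, so they all lie in $V$. At a fixed $b$ they are linearly dependent. Expanding a dependence and substituting $t=as+b$ gives

$$
\sum_{j=0}^Kp_j(t)f^{(j)}(t)=0
$$

in distributions, where the $p_j$ are real affine functions and $p_K\ne0$. If $K=0$, then $f=0$ almost everywhere. Otherwise let $t_0$ be the zero of $p_K$, or any real number if there is none.

Where the leading coefficient is nonzero, distributional solutions are classical (Hörmander, 1983, §3.1). Solutions of a linear equation with holomorphic coefficients continue over any simply connected domain free of singular points. Thus $f$ agrees almost everywhere on $(t_0,\infty)$ with a function $f_+$ holomorphic on $\mathbb C\setminus(-\infty,t_0]$. Likewise, it agrees on $(-\infty,t_0)$ with a function $f_-$ holomorphic on $\mathbb C\setminus[t_0,\infty)$.

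**Step 2: the singularity is removable.** Choose $b\ne t_0$ and an infinite strictly increasing sequence $a_j$ with $(a_j,b)\in U$. Let $\ell_j$ satisfy (3). After passing to a subsequence, all $\ell_j$ have the same degree. Finite dimensionality gives, for some $k$,

$$
\ell_k(s)f(a_ks+b)=\sum_{j<k}c_j\ell_j(s)f(a_js+b)\quad\text{a.e.} \tag{4}
$$

The points $s_j=(t_0-b)/a_j$ are distinct, so the right side is analytic near $s_k$. Hence $f$ agrees almost everywhere near $t_0$ with a meromorphic function. Local boundedness excludes a pole.

By the identity theorem, $f_+$ and $f_-$ agree with this function near $t_0$, and therefore with each other on both open half-planes. They join to an entire function, again denoted by $f$. Equation (4) now holds on $\mathbb C$.

**Step 3: polynomial growth.** Let $M(T)=\max_{|t|\le T}|f(t)|$. The ratios $\ell_j/\ell_k$ are bounded at infinity, and $a_j<a_k$ for $j<k$. Equation (4) and the maximum principle give constants $C$ and $0<\theta<1$ with

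$$
M(T)\le C\,M(\theta T)
$$

for all large $T$. Iteration bounds $M(T)$ by a power of $T$. By Liouville's theorem, $f$ is a polynomial. ∎

### B.2 Each observation adds $d+1$ directions

**Lemma 8.** *Let $\rho$ be convex and nonpolynomial, and let $V\subset L^1_{\rm loc}(\mathbb R^d)$ be finite dimensional. Every nonempty open set of observations contains $(x,y)$, with $x\ne0$, such that $\ell(w)f(x^\top w-y)\notin V$ for every nonzero affine $\ell$.*

*Proof.* Suppose otherwise, and fix $(x_0,y_0)$ in the open set with $x_0\ne0$. Use linear coordinates $(s,w_2,\dots,w_d)$ with $s=x_0^\top w$. Consider the elements of $V$ of the form

$$
v_1(s)+\sum_{j=2}^dw_jv_j(s).
$$

Their coefficient functions $v_j$ are uniquely determined almost everywhere and span a finite-dimensional space $V_1$.

For $(a,b)$ near $(1,-y_0)$, the observation $(ax_0,-b)$ lies in the open set. Hence some nonzero $\ell=\alpha+\beta s+\sum_j\gamma_jw_j$ satisfies $\ell f(as+b)\in V$. It follows that $(\alpha+\beta s)f(as+b)$ and all $\gamma_jf(as+b)$ lie in $V_1$. At least one of these multipliers is nonzero.

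The monotone function $f$ is locally bounded, so Lemma 7 makes it a polynomial almost everywhere. Then $\rho$ is a polynomial, a contradiction. ∎

*Proof of Theorem 1 for nonpolynomial losses.* Any nonempty open set of histories contains a product of nonempty open sets $U_1\times\dots\times U_N$. Choose observations in the $U_i$ successively by Lemma 8. At each step, let $V$ be spanned by the constants and the variations of the preceding observations. The resulting history has $k(h)=N(d+1)$. Lemma 6 gives the lower bound, and raw storage attains it. ∎

## Appendix C. Polynomial losses

A nonconstant convex polynomial has degree one or even degree. For linear forms $\lambda_1,\dots,\lambda_N$ in $d+1$ variables, put

$$
S=\Big\{\sum_i\ell_i\lambda_i^{D-1}:\ \ell_i\text{ linear}\Big\}.
$$

This is a subspace of the $(r+1)$-dimensional space of forms of degree $D$.

We use the theorem of Alexander and Hirschowitz (1995) in the following form (Brambilla and Ottaviani, 2008, Theorem 1.1 and §§2–3). *For $D\ge4$ and general complex $\lambda_i$, one has $\dim S=\min\{N(d+1),r+1\}$, except when $D=4$ and $(d,N)\in\{(2,5),(3,9),(4,14)\}$. In those cases $\dim S=r$.*

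Real tuples are Zariski dense. Thus for $D\ge4$ some real tuple has $\dim S\ge\mu_N$. For $D=1$, $S$ is the whole space. For $D=2$, take $N'=\min\{N,d\}$ independent forms, repeating one if necessary. Counting monomials gives

$$
\dim S=N'(d+1)-\binom{N'}2,
$$

which equals $r$ when $N'=d$.

**Discarding constants.** If $S$ is proper, choose a real linear form $\lambda_0$ with $\lambda_0^D\notin S$. This is possible because $D$th powers span all forms of degree $D$. If $S$ is the whole space, choose any $\lambda_0\ne0$.

Take $\lambda_0$ as one coordinate and set it equal to one. The other forms become affine functions $\lambda_i=x_i^\top w-y_i$, defining a history $h$. Since $\lambda_0^D$ becomes the constant function, the image of $S$ modulo constants has dimension $\min\{\dim S,r\}$.

**Restoring lower-order terms.** As $c\to\infty$, the polynomial $c^{1-D}f(c\lambda_i)$ converges to a fixed nonzero multiple of $\lambda_i^{D-1}$. Lower semicontinuity of rank gives $k(ch)\ge\min\{\dim S,r\}$ for large $c$. The function $k$ is the rank of a matrix whose entries are polynomials in the history. The same inequality therefore holds on a dense open set. Lemma 6 now gives all the polynomial lower bounds in Theorem 1.

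**Attainment.** Raw storage and coefficient storage give $m_N\le\mu_N$. For quadratic loss with $N<d$, write the matrix of Section 5 as $Z=(A,B)$, with $A$ square. On the open set where $A$ is invertible, store $A^\top A$ and $A^\top B$. These have $N(d+1)-\binom N2$ independent entries and determine

$$
B^\top B=(A^\top B)^\top(A^\top A)^{-1}A^\top B.
$$

They therefore determine $Z^\top Z$ and the profile. This completes Theorem 1. ∎

For the ratio stated in Section 6, put $t=\mu_N/(d+1)$. Then $t\le N$ and $t<(d+2)/2$. The function $t(d+1)-t(t-1)/2$ increases on $[0,d]$, so

$$
m_N^{\rm loc}\ge\mu_N\Big(1-\frac{t-1}{2(d+1)}\Big)>\tfrac34\mu_N.
$$

## Appendix D. Memory at a fixed predictor

### D.1 The lower bound

Suppose $w_0$ does not minimize $R$. Choose $g\in\partial R(w_0)$, which is necessarily nonzero. Let $v_h$ minimize

$$
g^\top(w-w_0)+\tfrac12\|w-w_0\|^2+L_h(w).
$$

Strong convexity and locally uniform continuity of $L_h$ in $h$ make $v_h$ continuous. Some length-$N$ history has $v_h=w_0$: use one steering observation and $N-1$ zero features. We work in a small neighborhood of that history.

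Write $v=v_h$ and define

$$
g_v=g+v-w_0,\qquad A_v=I+\frac{(g-g_v)g_v^\top}{\|g_v\|^2}.
$$

The matrix $A_v$ is invertible near $v=w_0$, and $A_vg_v=g$. Let $\tilde h$ have features $A_vx_i$ and labels $y_i-x_i^\top v+(A_vx_i)^\top w_0$. Then

$$
L_{\tilde h}(w)=L_h\big(v+A_v^\top(w-w_0)\big). \tag{5}
$$

Since $-g_v\in\partial L_h(v)$, we have $-g\in\partial L_{\tilde h}(w_0)$. Hence $w_{\tilde h}=w_0$ for the original regularizer.

Let $s$ be a continuous exact summary of dimension $m$ on the equal-prediction family. By Lemma 5 and (5), the continuous map $h\mapsto(v_h,s(\tilde h))$ determines the profile on an open set of histories. Thus $m+d\ge m_N^{\rm loc}$.

If $w_0$ minimizes $R$, use (2) to fix a last observation that moves the minimizer elsewhere, and absorb its loss into $R$. The preceding argument applies to the remaining $N-1$ observations.

### D.2 The upper bound

Assume differentiability and $\nabla R(w_0)\ne0$. Use coordinates $(X,t)$, where $t_i=x_i^\top w_0-y_i$, and put $u_i=\rho'(t_i)$. The family is defined by

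$$
X^\top u=-\nabla R(w_0)\ne0. \tag{6}
$$

For polynomial loss, fixing $\nabla L_h(w_0)$ imposes $d$ independent affine conditions on its $r$ coefficients, so $r-d$ coordinates suffice. It remains to encode the history with $N(d+1)-d$ coordinates.

If $\rho'$ has no zero, store $t$ and $x_1,\dots,x_{N-1}$. Equation (6) recovers $x_N$.

Otherwise choose $t_*$ with $\rho'(t_*)=0$, and put $v=t-t_*\mathbf 1$. Monotonicity of $\rho'$ and $u\ne0$ imply $v^\top u>0$. Let $e=v/\|v\|$, and let $\xi_j$ be the projection of the $j$th column of $X$ onto $e^\perp$.

Start with $\sigma_0=\log\|v\|$. For $j=1,\dots,d$, form

$$
\zeta_j=\xi_j+\sigma_{j-1}e.
$$

Store its first $N-1$ entries and call its last entry $\sigma_j$. Finally, store $\exp(\sigma_d)e$. This continuous encoder uses $d(N-1)+N$ coordinates.

The final vector determines $e$ and $\sigma_d$. Working backward, each $\zeta_j$ determines $\sigma_{j-1}=e^\top\zeta_j$ and $\xi_j$. We recover $v$, and hence $t$ and $u$. Since $e^\top u>0$, equation (6) supplies the missing component of each column of $X$. This proves Theorem 3. ∎

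## Appendix E. The global obstruction for ridge regression

Put $n=d+1$ and $g=\binom N2$, with $N\ge2$.

**Proposition 9.** *Suppose an odd prime $p$ satisfies $(p-1)(g+1)<d-N$ and divides none of the integers*

$$
nj-k,\qquad 1\le j\le N,\quad -1\le k\le g. \tag{7}
$$

*Then $m_N=Nn$ for quadratic loss.*

This implies Theorem 4. In its range, (7) lists at most $N^3$ positive integers, each at most $n^2$. Chebyshev's estimate says that the product of the odd primes up to $T\ge3$ is at least $e^{cT}$, for an absolute $c>0$. Hence some odd prime $p\le CN^3\log n$ divides none of them. It satisfies $(p-1)(g+1)\le CN^5\log n<d-N$ when $C_0$ is large enough.

### E.1 Topological tools

Let $\Gamma$ be the cyclic group of order $p$, and let $H_\Gamma^*$ denote Borel equivariant cohomology over $\mathbb F_p$. We use the Thom isomorphism, Gysin maps, and the following standard facts (Hatcher, 2002, §4.L; tom Dieck, 1987, Chapter III).

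1. The ring $H_\Gamma^*(\mathrm{pt})$ is $\mathbb F_p[\omega]\otimes\Lambda[\eta]$, with $\deg\omega=2$ and $\deg\eta=1$. A representation $V$ with no nonzero fixed vector has Euler class a nonzero multiple of $\omega^{\dim V/2}$.
2. The Steenrod operation $\mathcal P^1$ is a natural derivation of degree $2(p-1)$. It vanishes in degree one and is the $p$th power in degree two.
3. On a closed smooth $\Gamma$-manifold, a class that vanishes on the fixed set is annihilated by a power of $\omega$. This is the localization theorem.

For an oriented equivariant vector bundle $\xi$ with Thom class $\tau_\xi$, define $q(\xi)$ by $\mathcal P^1\tau_\xi=q(\xi)\tau_\xi$. By fact 2, $q$ is natural and additive. Splitting a representation into its fixed part and complex lines gives

$$
q(V)=\tfrac12(\dim V-\dim V^\Gamma)\,\omega^{p-1}. \tag{8}
$$

All actions below preserve orientation because $p$ is odd.

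### E.2 Proof of Proposition 9

Suppose a continuous exact summary $s$ has fewer than $Nn$ coordinates. Pad it to dimension $m=Nn-1$ and restrict it to

$$
E=\{(X,y):\operatorname{rank}X=N\}.
$$

This space is homotopy equivalent to the Stiefel manifold of $N$-frames in $\mathbb R^d$, so it is $(d-N-1)$-connected. The group $O(N)$ acts freely on it.

By Lemma 5, equal summaries give equal $X^\top X$ and $X^\top y$. On $E$, the first equality gives $X'=OX$ for some $O\in O(N)$, and the second gives $y'=Oy$. Thus every fiber of $s$ lies in one $O(N)$-orbit.

**Step 1: tuples of equivalent histories.** Put $G=SO(N)$. Let $Y\subset E^p$ consist of tuples in a common $G$-orbit, with $\Gamma$ acting by cyclic shift. It is an orientable submanifold, closed as a subset, and diffeomorphic to $G^{p-1}\times E$. Its normal bundle $\nu$ has rank $(p-1)(Nn-g)$.

Writing a tuple as $(O_1Z,\dots,O_pZ)$ gives an equivariant fiber bundle

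$$
\pi:Y=G^p\times_GE\longrightarrow M=G^p/G
$$

with fiber $E$. Here $G$ acts diagonally on the right of $G^p$. The base $M\cong G^{p-1}$ is a closed oriented manifold of dimension $(p-1)g$.

The space $Y$ is open in the oriented vector bundle $B=G^p\times_G\mathbb R^{N\times n}$ over $M$. With $W=\mathbb R^p/\mathbb R\mathbf 1$, the tangent bundle of $E^p$ along $Y$ therefore splits as

$$
\pi^*(TM\oplus B)\oplus\nu\cong\mathbb R^{Nn}\oplus W^{Nn}. \tag{9}
$$

**Step 2: the summary defines a class.** Define the equivariant map $\Phi:E^p\to W^m$ by taking $(s(Z_1),\dots,s(Z_p))$ modulo the diagonal. Tuples in a common $O(N)$-orbit but not a common $G$-orbit form a closed invariant set disjoint from $Y$. On its complement $\mathcal U$, the map $\Phi$ can vanish only on $Y$.

The Thom isomorphism for $(\mathcal U,\mathcal U\setminus Y)$ gives

$$
\Phi^*\tau_{W^m}=u\,\tau_\nu,\qquad u\in H_\Gamma^\delta(Y),\qquad \delta=(p-1)(g-1). \tag{10}
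$$

Pass to absolute cohomology and restrict to a fixed point $(Z,\dots,Z)$. The left side becomes the nonzero Euler class of $W^m$. Hence $u$ is nonzero at that point. Applying $\mathcal P^1$ to (10) and using (9) gives

$$
\mathcal P^1u=\big(q(TM\oplus B)-q(W)\big)u, \tag{11}
$$

where pullbacks by $\pi$ are understood.

By the connectivity of $E$, the map $\pi^*$ is an isomorphism in degrees below $d-N$. Equation (11) has degree $(p-1)(g+1)<d-N$. We may therefore regard $u$ as a class on $M$ satisfying (11). It is nonzero at $o=[I,\dots,I]$.

**Step 3: the class vanishes on the other fixed components.** The fixed points of $M$ are $[I,\gamma,\dots,\gamma^{p-1}]$, where $\gamma\in G$ and $\gamma^p=I$. The point $o$ is isolated among them, because $T_oM\cong W^g$.

Let $K$ be another component of the fixed set, so $\dim K\le g$. At a point of $K$, put $j=\operatorname{rank}(\gamma-I)\in\{1,\dots,N\}$. A generator of $\Gamma$ acts on the fiber of $B$ as $n$ copies of $\gamma$. The fixed part of $TM$ is $TK$. By (8), the coefficient in (11) restricts at this point to

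$$
\tfrac12(\delta+nj-\dim K)\,\omega^{p-1}.
$$

Suppose $u|_K\ne0$. In $H_\Gamma^*(K)=H^*(K)\otimes H_\Gamma^*(\mathrm{pt})$, take its nonzero term of least $K$-degree:

$$
a\,\omega^c\eta^\epsilon,\qquad a\in H^i(K),\quad \epsilon\in\{0,1\},\quad i+2c+\epsilon=\delta.
$$

The part of $\mathcal P^1u|_K$ of $K$-degree $i$ is $c\,a\,\omega^{c+p-1}\eta^\epsilon$. Comparing these terms in (11) gives $2c\equiv\delta+nj-\dim K\pmod p$. Therefore

$$
p\mid nj-(\dim K-i-\epsilon).
$$

Since $0\le i\le\dim K\le g$, this is one of the integers in (7), a contradiction. Thus $u|_K=0$.

**Step 4: localization gives a contradiction.** Let $[o]\in H_\Gamma^{(p-1)g}(M)$ be the Gysin class of $o$. It vanishes on every other fixed component and restricts at $o$ to the Euler class of $W^g$. For some $\lambda\ne0$ in $\mathbb F_p$, the class

$$
\omega^{(p-1)/2}u-\lambda[o]
$$

therefore vanishes on the entire fixed set. By localization, it is annihilated by some $\omega^b$.

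Equivariant integration over $M$ is linear over $H_\Gamma^*(\mathrm{pt})$. It sends $[o]$ to $1$, and it sends $u$ to zero because $\delta<\dim M$. We obtain $\lambda\omega^b=0$, which is impossible. Hence $m_N\ge Nn$, and raw storage gives equality. ∎
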